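# Universal Approximation by Learning With Fuzzy ARTMAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verzi, Heileman, Georgiopoulos and Anagnostopoulos showed that every function in $L^p$ is close to some Fuzzy ARTMAP network. Their weights are set by hand from complete knowledge of the function. We prove that the network's own learning rule finds such an approximation. With fast learning and positive match tracking, one pass through random examples approximates every bounded measurable function to the resolution of the label module, almost surely and at all times outside a set of density zero. This holds in every dimension, for every input density, every positive choice parameter and every baseline vigilance below one. For continuous functions and low vigilance no randomness is needed: on any sequence of $n$ inputs, only $O(n/\log n)$ predictions are inaccurate. This order is sharp, and so is the range of vigilance in dimensions two and higher.

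**Keywords:** Adaptive Resonance Theory, Fuzzy ARTMAP, Match Tracking, Online Consistency, Universal Function Approximation.

## I. Introduction

The classical universal approximation theorems say that the functions computed by an architecture are dense in a function space. They cover sigmoidal networks [1], [2] and radial basis function networks [3]. Verzi, Heileman, Georgiopoulos and Anagnostopoulos [4] proved such a theorem in $L^p$ for Fuzzy ART with an output layer and for Fuzzy ARTMAP, by placing one category on each dyadic interval. Universal approximation is also known for AppART [5] and for Bayesian ARTMAP regression, which in addition has the best approximation property [6]. See [7] for an overview.

These are existence theorems, and they do not say that training produces a good network. Results on ARTMAP training, such as [8], concern stabilization on a finite list presented repeatedly. For the nearest neighbor rule, by contrast, consistency on noiseless data is known for independent inputs [9], for arbitrary inputs with separated classes [10], and for measurable labels with uniformly dominated inputs [11]. Those arguments use the fact that a stored point keeps its influence forever. A Fuzzy ARTMAP category becomes less competitive as it grows, so a corrected error can return. We know of no earlier proof that Fuzzy ARTMAP training is consistent.

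Here we strengthen the theorem of [4] from existence to learning. Theorem 1 and its corollary show that the trained network approximates every measurable target, with input-side parameters that are fixed independently of the target and of the accuracy. Theorem 2 gives a rate for continuous targets on arbitrary input sequences. Theorem 3 shows that this rate is optimal and that match tracking with a negative increment can fail.

Section II describes the network. Section III contains the results and their proofs, and Section IV discusses what remains open.

## II. Fuzzy ART and Fuzzy ARTMAP

Inputs lie in $Q=[0,1]^m$ and target values lie in $[0,1]^{m'}$. All distances are taken in the $L_1$-norm $|\cdot|$, and vol denotes Lebesgue measure.

### A. Fuzzy ART

**Categories.** Fuzzy ART [12] codes an input $x$ as $I=(x,\mathbf 1-x)$. A committed $F_2$ node $j$ has a weight $w_j=(u_j,\mathbf 1-v_j)$, which represents the box $R_j=[u_j,v_j]$. Write

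$$s_j=|v_j-u_j|,\qquad d_j(x)=\operatorname{dist}(x,R_j),\qquad S_j(x)=s_j+d_j(x).$$

We call $s_j$ the *size* of the node. The smallest box containing $R_j$ and $x$ has size $S_j(x)$, and $|w_j|=m-s_j$, $|I\wedge w_j|=m-S_j(x)$.

We use fast learning. When node $j$ learns $x$, its weight becomes $I\wedge w_j$, so its size grows by the *jump* $d_j(x)$. One uncommitted node, with all weights equal to one, is always available. When it learns $x$, a node with box $\{x\}$ is *created*, and $x$ is its *seed*. Initially there are no committed nodes.

**Choice and vigilance.** Fix a choice parameter $\alpha>0$ and a baseline vigilance $\rho\in[0,1)$, and put

$$\Lambda=\alpha+m,\qquad \kappa=\frac{\alpha}{\Lambda},\qquad \theta=m(1-\rho),\qquad c_0=\frac{m^2}{\alpha+2m}.$$

Nodes are examined in decreasing order of $T_j=|I\wedge w_j|/(\alpha+|w_j|)$, with ties going to the older node. Equivalently, they are examined in increasing order of the *cost* $m-\Lambda T_j$. The uncommitted node has cost $c_0$, and a committed node has cost

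$$c_j(x)=\frac{\Lambda d_j(x)+\alpha s_j}{\Lambda-s_j}.\tag{1}$$

The vigilance test $|I\wedge w_j|\ge\rho m$ reads $S_j(x)\le\theta$. As in [4], the uncommitted node always passes. The first node that passes is the *predictor* at $x$. In Fuzzy ART alone, the predictor learns $x$.

### B. Fuzzy ARTMAP

**Labels.** Fuzzy ARTMAP [13] has two Fuzzy ART modules. At step $t$ it receives $(x_t,f(x_t))$, where $f:Q\to[0,1]^{m'}$. The B-side node that learns $f(x_t)$ is the *label* of the step. The B-side vigilance $\rho^B_t\in[0,1]$ may be constant, as usual, or nondecreasing in $t$. Put

$$\Delta_t=m'(1-\rho^B_t),\qquad \Delta=\lim_{t\to\infty}\Delta_t .$$

The MAP field permanently links each A-side node to the label of the step that created it. Unless we say otherwise, nodes and parameters belong to the A-side.

**Match tracking.** Fix an increment $\varepsilon>0$, however small. The search at step $t$ starts with tolerance $\tau=\theta$ and goes through the nodes in the order above.

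- A committed node with $S_j(x_t)>\tau$ is skipped.
- A committed node with $S_j(x_t)\le\tau$ and the right label learns $x_t$, and the search ends.
- A committed node with $S_j(x_t)\le\tau$ and a wrong label causes a *reset*: $\tau$ becomes $\max\{S_j(x_t)-m\varepsilon,0\}$.
- If the uncommitted node is reached, it learns $x_t$.

Thus a reset raises the vigilance to the match value plus $\varepsilon$, capped at one. This is positive match tracking, or MT+ [14]. The tolerance never increases during a search.

**Output.** After $t$ steps, $\hat f_t(x)$ is the center of the B-side box linked to the predictor at $x$. If the predictor is uncommitted, there is no prediction and we put $\hat f_t(x)=0$. The error at step $t$ is

$$e_t=|\hat f_{t-1}(x_t)-f(x_t)|.$$

## III. Main Results

Call step $t$ an *$r$-miss* if there is no prediction at $x_t$, or if the predictor $i$ has a wrong label and $S_i(x_t)>r$. If step $t$ is not an $r$-miss, then

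$$\text{there is }u\le t\text{ with }|x_u-x_t|\le r\text{ and }e_t\le\Delta_u+|f(x_u)-f(x_t)|.\tag{2}$$

Indeed, if the label is right, take $u=t$: the prediction and $f(x_t)$ both lie in the updated B-side box, whose size is at most $\Delta_t$. Otherwise let $u$ be the step that created the predictor. The linked B-side box contains $f(x_u)$, and its size is at most $\Delta_u$ because it last learned at step $u$ or later.

Our task is therefore to show that $r$-misses are rare even for very small $r$. We first show that a node making a long jump ends up smaller, by a definite amount, than every nearby competitor. A packing argument then shows that few nodes can become large after learning few inputs. Nodes of size close to $\theta$ need a separate estimate. Finally, we charge the misses to large nodes.

Throughout, $C\ge2$ denotes a constant that depends only on $m,\alpha,\varepsilon$ and may change between occurrences. Let

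$$g(s)=\frac{\alpha s}{\Lambda-s},\qquad 0\le s\le m.$$

This is the cost of a node of size $s$ inside its own box. We have $g(0)=0$, $g(s)\le s$ and $\kappa\le g'\le1/\kappa$.

**Lemma 1:** For any committed node and any input, the quantities $s,d,S,c$ satisfy

$$d\le c\le S,\qquad \kappa S\le g(S)\le c\le g(s)+d/\kappa .$$

If $c\le c_0$, then also $S\le m(1-\kappa)$ and $c\ge g(S)+(c_0/m)\,d$.

*Proof.* By (1),

$$c=g(s)+\frac{\Lambda d}{\Lambda-s}=S-\frac{s(m-S)}{\Lambda-s}=g(S)+d\,\frac{\Lambda}{\Lambda-s}\cdot\frac{m-S}{\alpha+m-S}.$$

Since $0\le s\le S\le m$, these identities give the first assertions. Next, $g(m(1-\kappa))=c_0$, so $c\le c_0$ implies $m-S\ge\kappa m$. The coefficient of $d$ in the last expression is then at least $\kappa m/(\alpha+\kappa m)=c_0/m$. $\Diamond$

In particular, when $\rho\le\kappa$, every node that precedes the uncommitted node passes the baseline test. This redundancy of low vigilance was found by Anagnostopoulos and Georgiopoulos [15].

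Put $a=\min\{c_0/m,\kappa\varepsilon\}$. In the next lemma all quantities are evaluated at $x$, before learning.

**Lemma 2:** Suppose that a committed node $J$ learns $x$.

(i) Let $k$ be a committed node, and assume that $S_k\le\theta$ or $\rho\le\kappa$. Then $g(S_J)+a\,d_J\le c_k$.

(ii) If the predictor $i$ has a wrong label and $S_i>0$, then $d_J\ge\kappa^2m\varepsilon$.

*Proof.* (i) We have $c_J\le c_0$, so Lemma 1 settles the case $c_J\le c_k$. Suppose that $c_k<c_J$. Then $S_J>0$, node $k$ was examined before $J$, and $S_k\le\theta$ under either assumption. Since $k$ did not learn $x$, a reset was caused by $k$ or by an earlier node. Call that node $i$. Then $c_i\le c_k$ and $S_J\le S_i-m\varepsilon$. As $d_J\le m$,

$$c_k\ge c_i\ge g(S_i)\ge g(S_J)+\kappa m\varepsilon\ge g(S_J)+a\,d_J .$$

(ii) Here $S_J\ge c_J\ge c_i>0$, so again $S_J\le S_i-m\varepsilon$. Therefore

$$g(S_J)+\kappa m\varepsilon\le g(S_i)\le c_i\le c_J\le g(S_J)+d_J/\kappa.\qquad\Diamond$$

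Call a committed node *$L$-light* if it has so far learned at most $L$ inputs, including its seed. Each input is learned by exactly one node, so after $n$ steps at most $n/L$ nodes are not $L$-light. The next bound is the key to the proof, because it does not depend on $n$.

**Lemma 3:** Let $L\ge1$ and $r,h\in(0,1]$. For any inputs and labels, and at any time, at most $C^L(hr)^{-m}$ of the $L$-light nodes have size in $[r,\theta-h]$. If $\rho\le\kappa$, at most $C^Lr^{-m}$ of the $L$-light nodes have size at least $r$.

*Proof.* For the second statement put $h=1$. Let $q=a\kappa/7<1/2$.

Take one of the nodes to be counted. Let $s$ be its present size and $b_1,\dots,b_l$ its successive jumps, where $l<L$. Put $B_i=b_i+\dots+b_l$, so that $B_1=s$ and $B_{l+1}=0$. Let $i$ be the first index with $B_{i+1}\le qB_i$. Then $B_i\ge q^{i-1}s$ and $b_i\ge B_i/2$, so

$$b_i\ge q^Ls,\qquad B_{i+1}\le2qb_i.$$

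*Mark* the step at which this jump occurred. Let $x$ be its input, $S$ the size of the node just after it, and $D$ the integer power of two with $D\le b_i<2D$. Then

$$q^Lr/2<D\le m,\qquad S<2q^{-L}D,\qquad s\le S+4qD.\tag{3}$$

For each $D$, partition $Q$ into at most $(2m^2/(qhD))^m$ cubes of diameter at most $qhD/m$. This diameter is at most $\min\{h,qD\}$. The *type* of the node consists of $D$, the cube containing $x$, and the integer $\lfloor S/(qD)\rfloor$.

We claim that distinct nodes have distinct types. Suppose that $k$ and $J$ have the same type and that the marked step of $k$ comes first. Consider the network just before the marked step of $J$, which has input $x$ and resulting size $S=S_J(x)$. The box of $k$ contains the marked input of $k$, so $d_k(x)\le\min\{h,qD\}$. By (3) and the equality of types, $s_k\le S+5qD$.

For the first statement we also have $s_k\le\theta-h$, and hence $S_k(x)\le\theta$. Thus Lemma 2(i) applies in both cases, and with Lemma 1 it gives

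$$g(S)+aD\le c_k(x)\le g(s_k)+\frac{qD}{\kappa}\le g(S)+\frac{6qD}{\kappa}=g(S)+\frac67aD.$$

This contradiction proves the claim.

By (3), the integer in a type takes at most $3q^{-L-1}$ values. Summing a geometric series over $D>q^Lr/2$, we find that the number of types is at most

$$6q^{-L-1}\left(\frac{4m^2}{q^{L+1}hr}\right)^m\le C^L(hr)^{-m}.\qquad\Diamond$$

To control nodes of size close to $\theta$, we use randomness. Following Dasgupta and So [11], call a random input sequence *uniformly dominated* if for each $\delta>0$ there is $v(\delta)>0$ with this property: for every $t$, the conditional law of $x_t$ given the past assigns probability at most $\delta$ to every Borel set of volume at most $v(\delta)$. Independent inputs with a common density are an example. So are inputs chosen by an adaptive adversary from uniformly bounded densities.

Suppose that sets $E_t$ are determined by $x_1,\dots,x_{t-1}$, and that almost surely $\operatorname{vol}(E_t)\le v(\delta)$ for all large $t$. As noted in [11], the strong law for bounded martingale differences gives

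$$\limsup_{n\to\infty}\frac1n\#\{t\le n:x_t\in E_t\}\le\delta\quad\text{almost surely}.\tag{4}$$

We also need Kneser's inequality for parallel sets [16], in the following $L_1$ form. For a finite set $Z$, let $V(\lambda)=\operatorname{vol}\{x\in\mathbb R^m:\operatorname{dist}(x,Z)\le\lambda\}$. Then

$$V(\gamma\lambda)\ge\gamma^mV(\lambda),\qquad0<\gamma\le1.\tag{5}$$

To verify it, order $Z$ and assign each point to its first nearest site $z\in Z$. By the triangle inequality, the cell of $z$ is star-shaped about $z$. So contraction by $\gamma$ about $z$ maps the part of the cell within distance $\lambda$ of $z$ into the part within distance $\gamma\lambda$. Summing over cells gives (5).

**Lemma 4:** Let the inputs be uniformly dominated, and let $L\ge1$ and $\delta>0$. There is $h\in(0,1]$ such that the number $U_n$ of $L$-light nodes of size greater than $\theta-h$ after $n$ steps satisfies $\limsup U_n/n\le\delta$ almost surely.

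*Proof.* We will choose

$$\min\{1,\theta/3,m\varepsilon\}>h_0>h_1>\dots>h_L=h>0.$$

A node counted by $U_n$ has had at most $L$ sizes, one of which is zero. It has therefore jumped over one of the $L$ intervals $(\theta-h_k,\theta-h_{k+1}]$, $0\le k<L$. No reset occurred at that step, since a reset leaves $\tau\le\max\{\theta-m\varepsilon,0\}<\theta-h_0$. So the node was the predictor.

Let $E_t$ be the set of $x\in Q$ whose predictor $i$ before step $t$ is $L$-light and satisfies, for some $k<L$,

$$s_i\le\theta-h_k,\qquad\theta-h_{k+1}<S_i(x)\le\theta.\tag{6}$$

We have shown that $U_n\le\#\{t\le n:x_t\in E_t\}$. By (4), it suffices to make $\operatorname{vol}(E_t)\le v(\delta)$ for every history.

First consider the points $x\in E_t$ whose predictor has $s_i<h_0$. Let $Z$ be the set of seeds of all nodes of size less than $h_0$. By (6) and Lemma 1, $\operatorname{dist}(x,Z)\le\theta$ and $c_i(x)\ge d_i(x)>\theta-2h_0$. If a seed in $Z$ were within $\theta-3h_0$ of $x$, its node $j$ would have $c_j(x)\le S_j(x)<\theta-2h_0$. That node would pass the vigilance test and precede $i$, which is impossible. By (5), the points in question have volume at most

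$$V(\theta)-V(\theta-3h_0)\le\frac{3mh_0}{\theta}(1+2\theta)^m.$$

Fix $h_0$ so that this is at most $v(\delta)/2$.

Now consider predictors with $s_i\ge h_0$. For a given $k$, Lemma 3 leaves at most $C^L(h_0h_k)^{-m}$ candidates. For each candidate, (6) confines $d_i(x)$ to an interval of positive numbers of length $h_{k+1}$. The complement of $R_i$ is covered by $2m$ half-spaces, and on each of them $d_i$ has constant slope $1$ or $-1$ in one coordinate. By Fubini's theorem, the candidate contributes volume at most $2mh_{k+1}$. Choose $h_1,\dots,h_L$ successively so that

$$2mh_{k+1}\,C^L(h_0h_k)^{-m}\le\frac{v(\delta)}{2L}.$$

Then $\operatorname{vol}(E_t)\le v(\delta)$. $\Diamond$

Let $M_n(r)$ be the number of $r$-misses among the first $n$ steps. Let $N_n(r)$ be the number of nodes of size at least $r$ after $n$ steps.

**Lemma 5:** For any inputs and labels, and $0<r\le\min\{1,\theta,c_0,\kappa m\varepsilon\}$,

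$$M_n(r)\le C\big(N_n(\kappa r/2)+r^{-m}\big).$$

*Proof.* If a committed node learns the input at an $r$-miss, its jump is at least $\kappa^2m\varepsilon\ge\kappa r$, by Lemma 2(ii). The node is counted by $N_n(\kappa r/2)$, and it can make at most $1/(\kappa^2\varepsilon)$ such jumps.

Every other $r$-miss creates a node. At most $N_n(\kappa r/2)$ of these nodes reach size $\kappa r/2$ by time $n$. We claim that the seeds of the remaining ones are more than $\kappa r/2$ apart, so that there are at most $Cr^{-m}$ of them.

Suppose that two such seeds are within $\kappa r/2$. When the later seed $x$ arrives, the earlier node $k$ has $c_k(x)\le S_k(x)<\kappa r$. It passes the vigilance test and precedes the uncommitted node. Hence the predictor $i$ is committed, and $\kappa S_i(x)\le c_i(x)\le c_k(x)<\kappa r$. So the step was not an $r$-miss, a contradiction. $\Diamond$

We can now prove the main theorem.

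**Theorem 1:** Let $\alpha>0$, $\varepsilon>0$ and $0\le\rho<1$. Let $f:Q\to[0,1]^{m'}$ be Borel measurable, and let the inputs be uniformly dominated. Almost surely, the steps without a prediction have density zero and

$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n(e_t-\Delta)_+=0.$$

*Proof.* Fix $\delta>0$ and put $r_n=(K/n)^{1/m}$, with $K$ to be chosen. Given $L$, take $h$ from Lemma 4 with $1/L$ in place of $\delta$. Lemmas 3, 4 and 5 give, almost surely,

$$\limsup_{n\to\infty}\frac{M_n(r_n)}n\le C\left(\frac2L+\frac{C^L(2/(\kappa h))^m+1}{K}\right).$$

Choose $L$, and then $K$, so that the right side is at most $\delta$. Every step without a prediction is a miss and $\delta$ is arbitrary, so the first assertion follows.

It remains to limit the influence of the inputs near which $f$ is irregular, as is done for nearest neighbors in [11]. Let $\delta'=\min\{\delta,v(\delta)/(2^{m+1}K)\}$. By Lusin's theorem, there is a compact set $H\subset Q$ with $\operatorname{vol}(Q\setminus H)\le v(\delta')$ such that $f|_H$ is continuous. Let $\omega_H$ be the modulus of continuity of $f|_H$.

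Call an index $u$ *bad* if $x_u\notin H$ or $\Delta_u>\Delta+\delta$. By (4), the bad indices almost surely have upper density at most $\delta'$. Let $E_t$ be the union of the closed balls of radius $r_t$ about the points $x_u$ with $u<t$ bad. For all large $t$,

$$\operatorname{vol}(E_t)\le2\delta't\,(2r_t)^m=2^{m+1}K\delta'\le v(\delta).$$

By (4) again, the steps with $x_t\in E_t$ have upper density at most $\delta$.

Consider a step $t\le n$ that is not bad, is not an $r_n$-miss, and has $x_t\notin E_t$. Since $r_n\le r_t$, the index $u$ supplied by (2) is not bad. Hence

$$e_t\le\Delta+\delta+\omega_H(r_n).$$

There are at most $(3\delta+o(1))n$ other steps, and each has error at most $m'$. The upper limit of the average in the theorem is therefore at most $(1+3m')\delta$. Let $\delta\to0$ along a sequence. $\Diamond$

**Corollary 1:** In Theorem 1, let the inputs be independent with a common absolutely continuous law $\mu$.

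(i) Almost surely there is a set $\mathcal T\subset\mathbb N$ of density one such that

$$\limsup_{t\to\infty,\ t\in\mathcal T}\|\hat f_t-f\|_{L^p(\mu)}\le\Delta\qquad\text{for all }1\le p<\infty.$$

In particular, if $\rho^B_t\to1$, then $\hat f_t\to f$ in $L^p(\mu)$ along $\mathcal T$.

(ii) Suppose that $f$ takes finitely many values, any two of which are more than $\Delta_1$ apart. Then almost surely only $o(n)$ of the first $n$ predictions are missing or wrong, and only $o(n)$ nodes are created.

*Proof.* (i) Let $\eta_t=\int(|\hat f_t-f|-\Delta)_+\,d\mu$. This is the conditional expectation of $(e_{t+1}-\Delta)_+$ given the first $t$ inputs. By Theorem 1 and the martingale strong law, the averages of $\eta_t$ tend to zero almost surely. A nonnegative sequence with this property tends to zero along a set of density one. Finally,

$$\|\hat f_t-f\|_{L^p(\mu)}\le\Delta+\big((m')^{p-1}\eta_t\big)^{1/p}.$$

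(ii) No B-side box can contain two values of $f$, so each observed value has its own point box. A wrong label thus gives an error that exceeds $\Delta$ by a fixed amount. Nodes are created only after a missing prediction or a wrong label, and Theorem 1 applies. $\Diamond$

Corollary 1 also covers unbounded targets. Given a real function $\phi\in L^p(\mu)$ and $\eta>0$, choose $M$ so that the truncation $\phi_M$ of $\phi$ to $[-M,M]$ is within $\eta/2$ of $\phi$. Train on $f=(\phi_M+M)/(2M)$, with a constant B-side vigilance such that $2M\Delta<\eta/2$. Then almost surely

$$\|(2M\hat f_t-M)-\phi\|_{L^p(\mu)}<\eta$$

for all $t$ in a set of density one. The approximant is a linear combination of the A-side $F_2$ outputs. Taking $\mu=\operatorname{vol}$ and a single such $t$ recovers the existence theorem of [4], in every dimension.

### A. Approximation on Arbitrary Input Sequences

For low vigilance, including the customary choice $\rho=0$, Lemma 4 is not needed and the argument is deterministic.

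**Theorem 2:** Let $\rho\le\alpha/(\alpha+m)$, let the B-side vigilance be constant, and let $f$ have modulus of continuity $\omega$. For every input sequence and every $n\ge2$,

$$\#\big\{t\le n:\ e_t>\Delta+\omega(n^{-1/(2m)})\big\}\le\frac{Cn}{\log n},$$

where $C$ depends only on $m,\alpha,\varepsilon$.

*Proof.* Here $\theta\ge m(1-\kappa)\ge c_0$, so the restriction on $r$ in Lemma 5 depends only on $m,\alpha,\varepsilon$. By enlarging $C$, we may assume that $n$ is large. With $r=n^{-1/(2m)}$, Lemmas 3 and 5 give

$$M_n(r)\le C\big(n/L+C^L\sqrt n\big)\qquad\text{for every }L\ge1.$$

Take $L=\lfloor\log n/(4\log C)\rfloor$ and apply (2). $\Diamond$

### B. Sharpness

In the following examples $m'=1$, the B-side vigilance is a positive constant, and the observed values are $0$ and $1$. Thus $\Delta<1$, each value has its own point box, and we identify labels with values. Part (d) concerns the rule MT− of [17], in which the increment $\varepsilon$ is negative.

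**Theorem 3:** Let $\alpha>0$ and $0\le\rho<1$. In (a)–(c), let $\varepsilon>0$.

(a) There are a Lipschitz function $f$ and an input sequence for which $\Omega(n/\log n)$ of the first $n$ steps have $e_t=1$.

(b) If $m\ge2$ and $\rho>\alpha/(\alpha+m)$, there is an input sequence for which $\Omega(n)$ of the first $n$ steps have no prediction, even for $f\equiv1$.

(c) There are a Lipschitz function $f$ and independent inputs with a common law $\mu$ such that, with positive probability, $\|\hat f_t-f\|_{L^1(\mu)}\ge1/3$ for infinitely many $t$.

(d) If $m=2$ and $\varepsilon<0$, there are a function $f$ and independent inputs with a common bounded density such that, with positive probability, $\|\hat f_t-f\|_{L^1(\mu)}\ge1/5$ for all $t\ge4$.

*Proof.* We use one observation repeatedly. If a node has size $s<\lambda\le m$, then (1) shows that

$$d(x)\le\kappa(\lambda-s)\quad\Longrightarrow\quad c(x)\le\frac{\alpha\lambda}{\Lambda-s}<g(\lambda).\tag{7}$$

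At such an input the node precedes every node of size at least $\lambda$. Such inputs can multiply the gap $\lambda-s$ by any factor in $[1-\kappa,1]$.

(a) Work on the first coordinate axis, identified with $[0,1]$. Fix $\sigma>0$ with $3\sigma<\min\{1,\theta,c_0\}$. Put $z=g(\sigma)\le\sigma$, and let $f(x)=\min\{1,x/z\}$, as a function of the first coordinate. All inputs will lie in $\{0\}\cup[z,z+2\sigma]$. Every committed node therefore passes the baseline test and precedes the uncommitted node.

Present $0$ first. This creates node 1, which has label $0$ and cost $x$ at $x$. A node with box $[z,z+s]$ precedes it at every $x\ge z+s$, because its cost there is at most $x-z$.

Let $\sigma_k=\sigma(1+1/k)$. Round $k$ will produce a node with label $1$ and box $[z,z+\sigma_k]$. Round 1 presents $z$ and then $z+2\sigma$. For $k\ge2$, round $k$ starts by presenting $z$. The existing nodes with label $1$ have costs $g(\sigma_i)>z$, so node 1 is the predictor and the error is $1$. The reset leaves $\tau<z\le\sigma$, so these nodes are skipped and a new one is created.

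By (7) with $\lambda=\sigma_{k-1}$, further inputs enlarge the new node to size $\sigma_k$. The gap has to fall from at most $2\sigma$ to $\sigma/(k(k-1))$, which takes $O(\log k)$ steps. So $k$ errors occur within $O(k\log k)$ steps.

(b) Now $\theta<m(1-\kappa)$, so $g(\theta)<c_0$. Choose distinct points $z_1,z_2,\ldots\in[0,\rho]^m$ with the same coordinate sum, and put $z_k'=z_k+(1-\rho)\mathbf 1$. Round $k$ will produce the box $[z_k,z_k']$, of size $\theta$. Neither $z_k$ nor $z_k'$ lies in an earlier box, so all earlier nodes fail the vigilance test at both points.

Present $z_k$. There is no prediction, and a node is created. By (7) with $\lambda=\theta$, a bounded number of inputs on the segment from $z_k$ to $z_k'$ reduce its gap below $\kappa(c_0-g(\theta))$. By Lemma 1, its cost at $z_k'$ is then less than $c_0$. Presenting $z_k'$ completes the round, whose length is bounded independently of $k$.

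(c) Keep $\sigma,z,f$ from (a), and choose $\sigma'\in(\sigma,2\sigma]$ with $g(\sigma')<3z/2$. Let $\mu$ give mass $1/3$ to each of $0$ and $z$, and spread the rest uniformly on $[3z/2,z+\sigma']$. Condition on $x_1=0$ and $x_2=z$.

At an input $x\ge3z/2$, a box $[z,z+s]$ with $s\le\sigma'$ has cost at most $\max\{x-z,g(\sigma')\}<x$, and so precedes node 1. By induction, all nodes with label $1$ have this form. A new one is created exactly when $z$ is drawn and all their sizes are at least $\sigma$. Almost surely no size equals $\sigma$, so all of them except the newest have size greater than $\sigma$.

Let $\lambda>\sigma$ be the least size of the older nodes with label $1$ when the newest is created, with $\lambda=\sigma'$ if there are none. While the newest node is a point, it learns any input in $[3z/2,2z)$, since its cost there is less than $z<g(\lambda)$. Afterwards, while its size $s$ is at most $\sigma$, (7) shows that it learns any input with

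$$\tfrac12\kappa(\lambda-\sigma)\le x-z-s\le\kappa(\lambda-\sigma).$$

These inputs have a fixed positive probability, so its size almost surely passes $\sigma$. From then on $\hat f_t(z)=0$, until $z$ is drawn and the cycle starts again.

(d) Put the origin at the center of $Q$. Choose $0<w<w'<w+|\varepsilon|$ with $3w'<\min\{1,\theta,c_0\}$. Let $\mu$ be uniform on five squares of small side $\zeta$, centered at $(\pm w/2,0)$, $(0,\pm w'/2)$ and $(0,0)$. Let $f=0$ on the first two squares and $f=1$ elsewhere. As in (a), all committed nodes pass the baseline test and precede the uncommitted node.

With positive probability, the first four inputs fall in the first four squares in this order. The first two give node 1, of size $w+O(\zeta)$, and the third creates node 2. A reset by node 1 leaves $\tau\ge w+2|\varepsilon|-O(\zeta)$, whereas $S_2\le w'+O(\zeta)$ at every input with label $1$. So node 2 learns all such inputs, and from step 4 on it has size $w'+O(\zeta)$.

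On the three squares centered on the horizontal axis we then have

$$c_1=g(w)+O(\zeta)<g(w')-O(\zeta)\le c_2.$$

Thus node 1 learns all inputs with label $0$, no further node is created, and the central square is misclassified forever. $\Diamond$

## IV. Concluding Remarks

Fuzzy ARTMAP attains universal approximation through its own one-pass learning rule. The construction in [4] needs an A-side vigilance that tends to one as the accuracy increases. In the trained network, match tracking supplies the fine categories at any fixed baseline vigilance. The sign of the match tracking increment is decisive: every positive value gives consistency, and every negative value can leave a permanent error.

For continuous targets and arbitrary inputs, the worst-case number of inaccurate predictions has order exactly $n/\log n$ when $\rho\le\alpha/(\alpha+m)$. Above this threshold it is linear for $m\ge2$. The constants in our upper bound grow rapidly with $m$, so the results do not remove the curse of dimensionality.

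Theorem 3(c) shows that errors can recur forever, even for independent inputs and separated classes. Its input law has atoms, however, and we do not know whether the exceptional times in Corollary 1 can be removed for laws with a density. We also leave open measurable targets under singular input laws, noisy labels, and the limiting rule in which the increment $\varepsilon$ is infinitesimal.
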